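# Optimally Parsimonious Predictions for Strategyproof Scheduling

Claude

*Autonomous unpublished manuscript*

## Abstract

We study strategyproof makespan minimization for $m$ jobs on $n$ unrelated machines, when the mechanism is given an untrusted prediction. Cole, Gupta and Jangir obtained constant consistency and $O(n)$ robustness from $O(m+n)$ predicted values, and asked whether $O(n)$ values suffice. We show that they do, with a better tradeoff.

For all constants $c>1$ and $C>1+\frac1{c-1}$, we give a deterministic strategyproof mechanism that is $C$-consistent and $\max\{n,c(n-1)\}$-robust. Its whole prediction has $O(n\log n+\log\log m)$ bits, and only $O(n\log\log n+\log\log m)$ bits when $C>2$. Among mechanisms that allocate each job separately, the tradeoff is optimal, the first length is optimal for $C<2$, and the second is optimal for $C>2$.

## 1 Introduction

In the scheduling problem of Nisan and Ronen (2001), each of $n$ machines privately knows how long it needs for each of $m$ jobs. A mechanism collects reports, assigns the jobs and pays the machines. It should make truthful reporting a dominant strategy while keeping the makespan small. Giving each job to its fastest machine is an $n$-approximation, and no deterministic strategyproof mechanism does better (Christodoulou et al., 2023). Without incentives, a 2-approximation can be computed efficiently (Lenstra et al., 1990).

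A prediction about the instance can close this gap. Since the prediction may be wrong, a mechanism is judged by two ratios:

1. *Robustness*: its approximation ratio under an arbitrary prediction.
2. *Consistency*: its approximation ratio under a correct prediction.

Following Xu and Lu (2022), Balkanski et al. (2023) achieved constant consistency and $O(n)$ robustness by predicting all $nm$ processing times. With the same prediction, Chan et al. (2026) obtained consistency $1+\frac1{c-1}$ and robustness $\max\{n,c(n-1)\}$ for every $c>1$. They also proved this optimal for mechanisms that give each job to the machine with the least weighted report.

Smaller predictions have so far given weaker guarantees. From one predicted machine per job, Christodoulou et al. (2024) get constant consistency with robustness $O(n^2)$. Cole et al. (2025) also predict the optimal makespan and one bias per machine, and get consistency $2+\frac1{c-1}$ with robustness $(1+c)n$. Their prediction still contains a complete schedule, which takes $m\log n$ bits, and they ask whether $O(n)$ values can be enough. We ask, more precisely: *how many bits must be predicted?*

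### 1.1 Our Results

Call a mechanism *job-wise* if, once the prediction is fixed, the machine that receives job $j$ depends only on $j$ and the reports for $j$. All the mechanisms above are job-wise.

**Theorem 1.1 (Main Theorem).** *Fix $c>1$ and $C>1+\frac1{c-1}$. There is a deterministic, strategyproof, job-wise mechanism that is $\max\{n,c(n-1)\}$-robust and $C$-consistent. It runs in polynomial time given its prediction, which has*

*(i) $O(n\log n+\log\log m)$ bits in general, and*

*(ii) $O(n\log\log n+\log\log m)$ bits if $C>2$.*

*If $C>2+\frac1{c-1}$, a correct prediction of length (ii) can be computed from the processing times in randomized polynomial time.*

In particular, the prediction consists of $O(n)$ integers of $O(\log n+\log\log m)$ bits each, which answers the question of Cole et al. In the following table, $\varepsilon>0$ is any constant.

| | Prediction | Consistency | Robustness |
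|---|---|---|---|
| Cole et al. | $m+n+1$ values | $2+\frac1{c-1}$ | $(1+c)n$ |
| Chan et al. | $nm$ values | $1+\frac1{c-1}$ | $\max\{n,c(n-1)\}$ |
| Part (i) | $O(n\log n+\log\log m)$ bits | $1+\frac1{c-1}+\varepsilon$ | $\max\{n,c(n-1)\}$ |
| Part (ii) | $O(n\log\log n+\log\log m)$ bits | $\max\{2,1+\frac1{c-1}\}+\varepsilon$ | $\max\{n,c(n-1)\}$ |

Both lengths, and the tradeoff, are best possible for job-wise mechanisms. This holds even without strategyproofness.

**Theorem 1.2 (Lower Bounds).** *Fix $C\ge 1$, let $m\ge n$, and consider a $C$-consistent job-wise mechanism with $b$-bit predictions.*

*(a) For all sufficiently large $n$, we have $b=\Omega(n\log\log n+\log\log m)$.*

*(b) If $C<2$, then $b\ge\log n!$.*

*(c) If $c(n-1)\ge n$, $C<1+\frac1{c-1}$ and $m$ is sufficiently large, the mechanism is not $c(n-1)$-robust.*

Machine biases alone cannot give Theorem 1.1, because they send identical jobs to the same machine. We perturb them with a little noise, so that expected loads respond smoothly to the biases. An ascending auction then finds good biases of low precision. Next we hash the jobs into $O(n)$ buckets, and the prediction picks one of polylogarithmically many noise patterns for each bucket.

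Large jobs need more care. In part (i) we list their machines. In part (ii) we encode an almost perfect matching of them, arranged so that the few unmatched jobs fall on machines whose spare capacity matters little for robustness.

**Comparing the Prediction Models.** As in Cole et al., the correct prediction is a designated function of the instance. In general, computing it requires a near-optimal schedule, just as the tabulated result of Chan et al. requires an optimal one. When it must be computed efficiently, Theorem 1.1 gives consistency $3+\varepsilon$ at robustness $2n-2$, where Chan et al. obtain consistency $4$. The robustness proof of Cole et al. can be tightened to give $cn$, so in this efficient regime our gain over their mechanism is essentially the length of the prediction.

### 1.2 Other Related Work

Randomization alone cannot beat ratio $(n+1)/2$ (Anastasiadis et al., 2026). Counting the bits of an untrusted prediction follows Angelopoulos et al. (2020).

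One or two weights per machine are known to describe near-optimal *fractional* allocations (Agrawal et al., 2018; Lattanzi et al., 2020; Li and Xian, 2021; Cohen and Panigrahi, 2023). Our noisy prices are a version of such weights, computed by an ascending process in the style of Kelso and Crawford (1982). Here we also need an integral, monotone and robust allocation.

From Cole et al. we take two ideas: bounding robustness by the sum of the biases, and cutting off machines on which a job is too large. Lemma 3.1 adapts the job-moving procedures of Balkanski et al. and Chan et al. Its bound is that of Chan et al., and what we need from it is that a single bias vector certifies this bound. Other tools are credited where they are used.

## 2 Definitions

Let $M=[n]$ be the machines and $J=[m]$ the jobs, with $n,m\ge2$. Job $j$ has size $p_{ij}\ge0$ on machine $i$. A schedule is a map $\varphi:J\to M$, and its makespan is $\max_i\sum_{j:\varphi(j)=i}p_{ij}$. The least possible makespan is $\mathrm{OPT}(\mathbf p)$. Logarithms are to base 2.

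A mechanism receives a prediction $z\in\{0,1\}^b$ and reports $\mathbf p$. It is *$R$-robust* if its makespan is at most $R\cdot\mathrm{OPT}(\mathbf p)$ for all $z$ and $\mathbf p$. It is *$C$-consistent* if every $\mathbf p$ has a *correct prediction* $z(\mathbf p)$ under which the makespan is at most $C\cdot\mathrm{OPT}(\mathbf p)$.

Given *biases* $\beta\in[1,\infty)^n$, define
$$\mathrm{safe}(j):=\{a\in M: p_{aj}\le\beta_ip_{ij}\text{ for all }i\in M\}.$$
This set contains every fastest machine for $j$.

In the upper bounds, $R:=\max\{n,c(n-1)\}$, and $\delta>0$ is a sufficiently small constant with $1/\delta$ an integer. The constants hidden in $O(\delta)$ and $O(\delta n)$ depend only on $c$ and $C$. Other hidden constants may also depend on $\delta$.

### 2.1 Strategyproofness

A machine's utility is its payment minus its true load. A mechanism is *strategyproof* if, for every prediction, truthful reporting maximizes this utility whatever the others report.

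Call a job-wise rule *monotone* if a machine that wins a job still wins it after lowering its report for that job. Such a rule is strategyproof when each winner is paid the supremum of the reports with which it would have won, provided this is finite. Indeed, the payment does not depend on the winner's own reports, and truthful reporting wins every profitable job and no unprofitable one.

## 3 Biases, Prices and Buckets

### 3.1 Biases

**Lemma 3.1 (Biases).** *Given $A>1$ and a schedule $\varphi^*$ of makespan at most 1, one can compute in polynomial time biases $\beta$ and a schedule $\widehat\varphi$ of makespan at most $A$ with $\widehat\varphi(j)\in\mathrm{safe}(j)$ for all $j$. Moreover, either all $\beta_i=1$, or $\sum_i\beta_i\le\frac{A}{A-1}(n-1)$.*

*Proof.* Let $v_j:=p_{\varphi^*(j),j}$. Initially all $\beta_i=1$, and the pair $(i,j)$ is *open* if $i=\varphi^*(j)$ or $p_{ij}<v_j$. Other pairs are *closed*. Each job always sits on its fastest open machine, with ties broken by index. It is a *guest* if this machine is not $\varphi^*(j)$.

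While some machine $i$ has load above $A$, choose a guest $j$ of positive size on $i$ that minimizes $v_j/p_{ij}$, and set $\beta_i$ to this ratio. Close $(i,j)$, and close all $(i,j')$ with $i\ne\varphi^*(j')$ and $\beta_ip_{ij'}>v_{j'}$. Only job $j$ moves. There are at most $nm$ such steps.

Throughout, open pairs with $i\neq\varphi^*(j)$ satisfy $\beta_ip_{ij}\le v_j$. Hence biases never decrease, and closed pairs satisfy $\beta_ip_{ij}\ge v_j$. The final size of $j$ is at most $p_{ij}$ for open pairs, and at most $v_j\le\beta_ip_{ij}$ for closed pairs. So its machine is safe.

Suppose the set $H$ of machines that ever evicted a job is nonempty. Consider the last step, after the bias is updated and before the job moves. The evicting machine has load above $A$. Every other $i\in H$ has load above $A-1/\beta_i$, since the last job it lost had size $v_j/\beta_i\le1/\beta_i$. A job $j$ sitting on $i$ satisfies $\beta_ip_{ij}\le\beta_{\varphi^*(j)}v_j$. Summing over jobs gives
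$$A\sum_{i\in H}\beta_i-(|H|-1)\le\sum_i\beta_i=\sum_{i\in H}\beta_i+n-|H|.$$
Thus $\sum_{i\in H}\beta_i\le\frac{n-1}{A-1}$. The remaining biases sum to at most $n-1$. $\square$

### 3.2 Noisy Prices

Let $\sigma$ be the largest power of $1/2$ with $\sqrt\sigma\le\delta/\log^2n$. Set
$$K:=\lceil\sigma^{-1}\ln(n/\sigma)\rceil,\qquad\theta:=1+\sigma/(4K).$$
Then $(1-\sigma)^K\le\sigma/n$ and $\theta^{2K}\le1+\sigma$.

Place the machines in distinct cells of a $\lceil\sqrt n\rceil\times\lceil\sqrt n\rceil$ grid. Give each row and each column an independent variable $G\in\{0,\dots,K\}$ with $\Pr[G\ge g]=(1-\sigma)^g$ for $g\le K$. An outcome of these variables is a *pattern*. It defines multipliers
$$\xi_i:=\theta^{\,2K-G_{\mathrm{row}(i)}-G_{\mathrm{col}(i)}}\in[1,1+\sigma].$$
Because of the grid, a pattern can be generated from only $\sqrt n\,\mathrm{polylog}\,n$ fair bits.

A *market* consists of jobs with sizes $a_{ij}\in[0,\infty]$ and limits $\lambda_j\in(0,\infty]$, and of numbers $s_i\in[0,1]$, such that:

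- the *unlimited* jobs ($\lambda_j=\infty$) have a fractional assignment with load at most $s_i$ on each machine $i$;
- the finite limits sum to at most $\sum_i(1-s_i)$.

Given *prices* $\gamma\in[1,\infty)^n$ and a pattern, machine $i$ *bids* $\xi_i\gamma_ia_{ij}$ for job $j$. The job is sold to the lowest bidder, with ties broken by index, unless that bid exceeds $\lambda_j$. Let $g_i(\gamma)$ be the expected total size sold to $i$. Raising the prices of other machines cannot decrease $g_i$.

The *auction with rooms $\rho$* starts with all $\gamma_i=1$. While some $i$ has $g_i(\gamma)+1/\gamma_i>s_i+\rho_i$, it multiplies $\gamma_i$ by $\theta$. The auction is used only to construct predictions.

**Lemma 3.2 (Prices).** *For $\rho\in[\sqrt\sigma,C]^n$ the auction stops. Its output $\gamma$, with $H:=\{i:\gamma_i>1\}$, satisfies:*

*(a) $g_i(\gamma)+1/\gamma_i\le s_i+\rho_i$ for all $i$;*

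*(b) $\sum_i\gamma_i\le2n+4n/\min_i\rho_i$;*

*(c) $\sum_{i\in H}\rho_i\gamma_i\le n+\sum_{i\in H}(1-s_i)+O(\delta n)$;*

*(d) the output for any rooms $\rho'\ge\rho$ is coordinatewise at most $\gamma$.*

*Proof.* Write $\Gamma:=\sum_i\gamma_i$ for the current prices. An unlimited job sold to $i$ has $\gamma_ia_{ij}\le(1+\sigma)\min_k\gamma_ka_{kj}$. A limited job sold to $i$ has $\gamma_ia_{ij}\le\lambda_j$. So under every pattern the loads $\ell_i$ satisfy
$$\sum_i\gamma_i\ell_i\le(1+\sigma)\sum_i\gamma_is_i+\sum_i(1-s_i)\le2\Gamma.\tag{1}$$

We claim that if $\gamma^+$ is obtained by multiplying $\gamma_i$ by $\theta$, then
$$g_i(\gamma^+)\ge(1-2\sigma)g_i(\gamma)-\frac{4\sigma\Gamma}{n\gamma_i}.\tag{2}$$
Patterns in which the row or column variable of $i$ equals $K$ have probability at most $2\sigma/n$. By (1), they contribute at most $4\sigma\Gamma/(n\gamma_i)$ to $g_i(\gamma)$.

Map every other pattern to the one with these two variables increased by 1. This map is injective, and it multiplies probabilities by at least $(1-\sigma)^2$. Under $\gamma^+$ and the new pattern, the bids of $i$ are divided by $\theta$, and all other bids are divided by $1$ or $\theta$. So $i$ keeps all its jobs, which proves (2).

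Now consider any moment of the auction and any $i\in H$. Let $\gamma'$ be the prices just before $\gamma_i$ was last raised, so that $g_i(\gamma')>s_i+\rho_i-1/\gamma_i'$. Since that raise, only other prices have gone up. Hence (2) gives
$$\gamma_ig_i(\gamma)\ge\gamma_i'g_i(\gamma)\ge(1-3\sigma)\gamma_i(s_i+\rho_i)-1-4\sigma\Gamma/n.$$
Sum over $H$ and compare with (1), noting that $\gamma_is_i+(1-s_i)=1$ for $i\notin H$. This yields
$$\sum_{i\in H}\rho_i\gamma_i\le n+\sum_{i\in H}(1-s_i)+(3C+8)\sigma\Gamma.\tag{3}$$
Let $\rho_0:=\min_i\rho_i$. For small $\delta$ we have $(3C+8)\sigma\le\rho_0/2$, so $\rho_0(\Gamma-n)\le2n+\rho_0\Gamma/2$. Thus (b) holds at all times. The auction therefore stops, which gives (a). Also $\sigma\Gamma\le6\sqrt\sigma\,n\le6\delta n$, so (3) gives (c).

For (d), suppose the run with rooms $\rho'$ has current prices $\gamma'\le\gamma$. If $\gamma'_i=\gamma_i$, then $g_i(\gamma')\le g_i(\gamma)$, so $i$ is not raised. All prices are powers of $\theta$, so $\gamma'\le\gamma$ is preserved. $\square$

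By (b), each price is a power of $\theta$ with exponent at most $\mathrm{polylog}\,n$. A price vector therefore takes $O(n\log\log n)$ bits.

### 3.3 Buckets

We use the hashing of Carter and Wegman (1979) and Fredman et al. (1984). Given $D$, choose $q$ uniformly among the first $2^D\lceil\log m\rceil$ primes. Let $h(j):=(uj+u')\bmod q$ for uniform residues $u\ne0$ and $u'$. Then $h$ takes $O(D+\log\log m)$ bits, and
$$\Pr[h(j)\equiv h(j')\!\!\pmod{2^\ell}]\le2^{1-\ell}\qquad(j\ne j',\ 0\le \ell\le D).\tag{4}$$
Indeed, $q$ divides $j-j'$ with probability at most $2^{-D}$. Otherwise $(h(j),h(j'))$ is a uniform pair of distinct residues modulo $q$, and these agree modulo $2^\ell$ with probability at most $2^{-\ell}$.

**Lemma 3.3 (Buckets).** *Let the jobs have weights $\mu_j\ge0$ of total $O(n)$. There is a partition of $J$ into $O(n)$ buckets, described by $O(n+\log\log m)$ bits, with the following property. In each bucket, the jobs other than one heaviest job, the* leader*, have total weight at most $\delta$.*

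*Proof.* Let $N:=\max\{1,\sum_j\mu_j/\delta\}$ and $D:=\lceil\log(8N^2)\rceil$. A *class of depth $\ell$* is the set of jobs with a given value of $h(j)\bmod2^\ell$. Suppose it has weight $S$, and weight $S'$ without its heaviest job. Call it *crowded* if $S'>\delta$. In that case, summing over its ordered pairs of distinct jobs gives $\sum\mu_j\mu_{j'}\ge SS'>\delta^2$.

By (4), the expected number of crowded classes of depth $\ell$ is at most $\min\{2^\ell,2^{1-\ell}N^2\}$. These bounds sum to $O(N)$, and the bound for depth $D$ is at most $1/4$. So with probability at least $1/2$ there are $O(N)$ crowded classes and none has depth $D$.

Starting from $J$, split every crowded class into its two subclasses. The leaves of this binary tree are the buckets, and the shape of the tree takes $O(N)$ bits. $\square$

### 3.4 Rounding Algorithm

Fix a market, prices with all $g_i\le C+1$, and $O(n)$ buckets. Assume that under every pattern, the sold jobs of each bucket have total size at most 2.

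**Lemma 3.4 (Sampling).** *For some $d=\mathrm{polylog}\,n$, an $O(n)$-bit seed specifies patterns $\xi^{B,1},\dots,\xi^{B,d}$ for every bucket $B$ such that*
$$\frac1d\sum_{B,t}\ell_i^{B,t}\le g_i+\sigma\quad\text{for all }i,$$
*where $\ell^{B,t}_i$ is the load that $B$ puts on $i$ under $\xi^{B,t}$.*

*Proof.* Let $k:=2\lceil\log n\rceil+4$. Generate the patterns $k$-wise independently, from the values of a random polynomial of degree below $k$ over a binary field whose elements have $\sqrt n\,\mathrm{polylog}\,n$ bits. The field and the polynomial take $O(n)$ bits.

Bellare and Rompel (1994) show that for even $k\ge4$, a sum $S$ of $k$-wise independent $[0,1]$-valued variables satisfies
$$\Pr[|S-\mathbb ES|>a]\le8\left(\frac{k\,\mathbb ES+k^2}{a^2}\right)^{k/2}.$$
Apply this to $S=\frac12\sum_{B,t}\ell_i^{B,t}$, with $a=\sigma d/2$ and $d$ a large constant multiple of $k/\sigma^2$. Each machine fails with probability at most $8\cdot2^{-k}\le1/(2n^2)$, so a good seed exists. $\square$

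The next lemma is the rounding argument of Beck and Fiala (1981) and Karp et al. (1987).

**Lemma 3.5 (Rounding).** *Suppose also that $\sum_i\omega_i\ell_i^{B,t}\le\Delta$ for all $B,t$, where $\omega_i>0$. Then one can choose an index $t(B)$ for each bucket so that*
$$\sum_B\ell_i^{B,t(B)}\le g_i+\sigma+\Delta/\omega_i\quad\text{for all } i.$$

*Proof.* Start with $y_{B,t}=1/d$ and all machines active. Maintain $y\ge0$ and $\sum_ty_{B,t}=1$, and keep the fractional load of each active machine at its initial value. Move to a vertex of this polytope, and permanently fix the integral variables.

Suppose a nonempty set $F$ of fractional variables remains, spread over $N$ buckets, and $n'$ machines are active. At a vertex $|F|\le N+n'$, so
$$0<\sum_F(1-y_{B,t})=|F|-N\le n'.$$
Hence some active $i$ has $\omega_i\sum_F(1-y_{B,t})\ell_i^{B,t}\le\Delta$. Its load can grow by at most $\Delta/\omega_i$ however $F$ is rounded. Deactivate it and repeat. $\square$

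## 4 The Mechanism and the Predictions

A prediction specifies biases $\beta$, a scale $\widehat T$, and nondecreasing *score functions* $f_{ij}$. Scores are pairs, compared lexicographically. Their argument $y$ is a report measured in units of $\widehat T$.

There are two formats. Both contain a price vector $\gamma$, a partition into buckets, a seed, and an index $t(B)$ for each bucket. These take $O(n\log\log n+\log\log m)$ bits. For a job $j$ in bucket $B$, write $\xi:=\xi^{B,t(B)}$. Its *basic score* is
$$f_{ij}(y)=\begin{cases}(0,\ \xi_i\gamma_iy)&\text{if }y\le\tau,\\(2,\ y)&\text{otherwise.}\end{cases}$$
The cutoff is $\tau=\delta$, except in Appendix A, where $\tau=1$.

**The long format** adds biases that are powers of $1+\delta$. It also adds a hash function giving each job an $O(\log n)$-bit key, and a list of $O(n)$ pairs (key, machine). If the key of $j$ is listed with machine $a$, then $f_{aj}\equiv(0,0)$ and $f_{ij}\equiv(1,0)$ for $i\ne a$. Other jobs use the basic score. The total length is $O(n\log n+\log\log m)$.

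**The short format** uses $\beta:=(1+\sigma)\gamma$. It *marks* some buckets with a limit $\lambda\in(\delta,1]$ that is a multiple of $\delta^2$, and with a priority vector $\pi$. Jobs in unmarked buckets use the basic score. Jobs in a marked bucket use
$$f_{ij}(y)=\begin{cases}(0,\ \xi_i\gamma_iy)&\text{if }\xi_i\gamma_iy\le\lambda,\\(1,\ \pi_i)&\text{if }y\le\lambda<\xi_i\gamma_iy,\\(2,\ y)&\text{if }y>\lambda.\end{cases}$$
To describe the priorities, the prediction holds one more price vector $\gamma^\lambda$ and one more seed for each of the at most $1/\delta^2$ limits. A marked bucket then names one of two things:

- one of its $d$ patterns $\xi'$ from the seed for $\lambda$, and then $\pi_i=\xi'_i\gamma_i^\lambda$; or
- a machine $a$, and then $\pi_a=0$ and $\pi_i=1$ for $i\ne a$.

Only $O(n/\log n)$ buckets may name a machine. The total length is $O(n\log\log n+\log\log m)$.

**The scale.** The scale is $\widehat T=(1+\delta)^e$ for an integer $e$ that may be arbitrarily large. Let $w$ be the least integer with $W:=(1+\delta)^w\ge Cm/\delta$. Both formats store only $e\bmod w$, which takes $O(\log\log m)$ bits.

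### 4.1 The Mechanism

> **Mechanism 1: FILTER-AND-RANK**
>
> 1. If the prediction is malformed or $\sum_i\beta_i>R$, set all $\beta_i=1$, make all $f_{ij}$ the same constant, and set $\widehat T=1$. Otherwise take any $\widehat T$ that agrees with the stored residue.
> 2. Write each positive report as $p_{ij}=\widehat T\,W^ky$, with $k\in\mathbb Z$ and $y\in(C/W,C]$. Its *rank* is $(k,f_{ij}(y))$, compared lexicographically. A zero report has rank $-\infty$.
> 3. Assign each job $j$ to the machine of least rank in $\mathrm{safe}(j)$, breaking ties by index.

Replacing $\widehat T$ by $\widehat TW$ shifts every $k$ by one and leaves the allocation unchanged. So in the analysis we may assume that the mechanism uses the intended $\widehat T$.

## 5 The Analysis

Robustness depends only on the safe sets, and strategyproofness only on the monotonicity of the scores. The main work is to construct correct predictions.

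### 5.1 Robustness

**Theorem 5.1.** *Under every prediction, the makespan is at most $R\cdot\mathrm{OPT}(\mathbf p)$.*

*Proof.* Let $\varphi$ be the output and $\varphi^*$ an optimal schedule. Since $\varphi(j)$ is safe,
$$\sum_jp_{\varphi(j),j}\le\sum_j\beta_{\varphi^*(j)}\,p_{\varphi^*(j),j}\le\sum_i\beta_i\cdot\mathrm{OPT}(\mathbf p)\le R\cdot\mathrm{OPT}(\mathbf p).\qquad\square$$

### 5.2 Consistency

By Theorem 5.1 we may assume $\mathrm{OPT}>0$. Let $\varphi^*$ be an optimal schedule. Let $\widehat T$ be the least power of $1+\delta$ that is at least $(1+\delta)\mathrm{OPT}$, and rescale so that $\widehat T=1$. Write $v_j:=p_{\varphi^*(j),j}$.

The *ideal rule* assigns $j$ to the safe machine minimizing $f_{ij}(p_{ij})$, with ties broken by index.

**Lemma 5.2.** *If the ideal rule has makespan $L\le C$, then the mechanism has makespan at most $L+\delta$.*

*Proof.* Suppose $\min_ip_{ij}\le C/W$. The fastest machine is safe, and it has $k<0$ or a zero report. The same is then true of the winner, so the job has size at most $C/W\le\delta/m$ there.

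For any other job, all machines have $k\ge0$. The ideal winner has size at most $C$ and hence $k=0$, so it still wins. $\square$

Since $\widehat T\le(1+\delta)^2\mathrm{OPT}$, it suffices to bound the ideal makespan by $A+O(\delta)$ for a constant $A<C$ chosen before $\delta$.

**Lemma 5.3 (Long Predictions).** *If $C>\frac c{c-1}$, every instance has a correct prediction in the long format.*

*Proof.* Fix $A\in(\frac c{c-1},C)$, so that $\frac A{A-1}<c$. Take $\widehat\varphi$ and $\beta$ from Lemma 3.1, and round the biases up to powers of $1+\delta$. The safe sets only grow, and $\sum_i\beta_i\le R$ for small $\delta$.

Let $\mu_j:=\min_i\beta_ip_{ij}$. Job $j$ has size at most $\mu_j$ on every safe machine, and $\sum_j\mu_j\le R$. Form buckets with these weights.

*Large jobs.* Call $j$ large if $p_{\widehat\varphi(j),j}>\delta$. There are at most $An/\delta$ large jobs. Use the keys $h(j)\bmod 2^D$ with $D=O(\log n)$ sufficiently large. By (4) and Markov's inequality, we can choose $h$ so that
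$$\sum_{j\text{ large}}\ \sum_{j'\ne j\text{ with the key of }j}\mu_{j'}\le\delta.$$
Large jobs have $\mu_j>\delta$, so their keys are distinct. List the key of each large $j$ with $\widehat\varphi(j)$. This machine is safe, so it receives $j$. The other jobs with listed keys add at most $\delta$ to the total load.

*Other jobs.* Form a market of the jobs that are not large, all unlimited. Set $a_{ij}:=p_{ij}/A$ if $i\in\mathrm{safe}(j)$ and $p_{ij}\le\delta$, and $a_{ij}:=\infty$ otherwise. Let $As_i$ be the load that $\widehat\varphi$ puts on $i$ from these jobs. Run the auction with all rooms equal to $\delta$.

Under any pattern, a bucket has total size at most $2\delta$: at most $\delta$ from its leader and $\delta$ from the rest. Lemmas 3.4 and 3.5, with $\omega_i=1$, give patterns with market loads at most $s_i+4\delta$. For jobs whose key is not listed, the ideal rule agrees with the market.

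So the load of each machine exceeds its load under $\widehat\varphi$ by at most $4A\delta+\delta$. $\square$

**Lemma 5.4 (Short Predictions).** *If $C>\max\{2,\frac c{c-1}\}$ and $n$ exceeds a constant $n_0$, every instance has a correct prediction in the short format.*

*Proof.* Fix $A$ strictly between $\max\{2,\frac c{c-1}\}$ and $C$. Call $j$ *big* if $v_j>\delta$, and *small* otherwise. Define the *main market* as follows.

- A small job is unlimited. It has $a_{ij}=p_{ij}$ if $p_{ij}\le\delta$, and $a_{ij}=\infty$ otherwise.
- A big job has $a_{ij}=p_{ij}$. Its limit $\lambda_j$ is $v_j$ rounded up to a multiple of $\delta^2$.
- The number $s_i$ is the load of small jobs on $i$ under $\varphi^*$.

We have $\lambda_j\le(1+\delta)v_j$, and $\varphi^*$ has makespan at most $1/(1+\delta)$. Therefore
$$\sum_{j\text{ big}:\ \varphi^*(j)=i}\lambda_j\le1-s_i,\tag{5}$$
and this is indeed a market.

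*Step 1: upper bounds on the prices.* Run the auction with all rooms equal to $A-2$, and call the output $\bar\gamma$. By Lemma 3.2(b), $\sum_i\bar\gamma_i=O(n)$. So the set $P:=\{i:\bar\gamma_i>\log n\}$ has size $O(n/\log n)$.

Form buckets with the weights $\mu_j:=2\bar\gamma_{\varphi^*(j)}v_j$, which sum to $O(n)$. A big job has $\mu_j>\delta$, so it leads its bucket. Mark that bucket with $\lambda_j$.

*Step 2: homes for the big jobs.* We give each big job $j$ a *home*, where it goes if it is unsold. The home will be the machine that minimizes $\pi_i$ among those with $p_{ij}\le\lambda_j$.

For each limit $\lambda$, let $J_\lambda$ be the big jobs with $\lambda_j=\lambda$ and $\varphi^*(j)\notin P$. Let $n_{i\lambda}$ be the number of them that $\varphi^*$ puts on $i$. Form an auxiliary market in which the jobs of $J_\lambda$ are unlimited, with size $\lambda$ where $p_{ij}\le\lambda$ and size $\infty$ elsewhere. Its load bounds are $\lambda n_{i\lambda}\le1$. The auction with all rooms equal to $\sqrt\sigma$ gives the prices $\gamma^\lambda$.

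Lemma 3.4 now gives each job of $J_\lambda$ a list of $d$ candidate machines, one per pattern. If every job is spread uniformly over its list, the number of jobs on $i$ is at most
$$n_{i\lambda}+(\sqrt\sigma+\sigma)/\lambda\le n_{i\lambda}+2/\log^2n.$$
Discard the excess over $n_{i\lambda}$. By integrality of bipartite flows, all but $2n/\log^2n$ jobs of $J_\lambda$ can be matched to candidates, with at most $n_{i\lambda}$ jobs on each machine $i$. The bucket of a matched job names the corresponding pattern, so that candidate is its home.

For each unmatched job, and each big job with $\varphi^*(j)\in P$, the bucket names the machine $\varphi^*(j)$. There are $O(n/\log^2 n)+|P|/\delta=O(n/\log n)$ such buckets.

Let $X:=\{\varphi^*(j):j\text{ unmatched}\}$. Since $X\cap P=\emptyset$,
$$\sum_{i\in X}\bar\gamma_i\le|X|\log n=O(n/\log n).\tag{6}$$
By (5), the jobs with home $i$ have total size on $i$ at most $1-s_i$ if $i\notin X$, and at most $2(1-s_i)$ if $i\in X$.

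*Step 3: the final prices.* Run the auction on the main market again, with $\rho_i=A-2$ for $i\in X$ and $\rho_i=A-1$ otherwise. By Lemma 3.2(d), its output satisfies $\gamma\le\bar\gamma$. Lemma 3.2(c) and (6) give
$$(A-1)\sum_{i\in H}\gamma_i\le n+|H|+O(\delta n)+O(n/\log n).$$
The other prices sum to $n-|H|$. Since $A-1\ge1$, we obtain
$$\sum_i\gamma_i\le\frac A{A-1}\,n+O(\delta n)+O(n/\log n).$$
As $\frac A{A-1}<c$, the biases $\beta=(1+\sigma)\gamma$ sum to at most $c(n-1)$ for small $\delta$ and large $n$.

*Step 4: the patterns.* Let $\omega_i:=\min\{\gamma_i,1/\delta\}$. A leader sold to $i$ has $\omega_ip_{ij}\le1$: if it is big then $\gamma_ip_{ij}\le\lambda_j\le1$, and if it is small then $p_{ij}\le\delta$. Any other job $j$ is small, and its winning bid is at most the bid of $\varphi^*(j)$, which is at most $\mu_j$.

So Lemmas 3.4 and 3.5 apply with $\Delta=1+\delta$. Together with Lemma 3.2(a), they give patterns under which the load sold to $i$ is at most
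$$g_i+\sigma+\frac{1+\delta}{\omega_i}\le g_i+\frac1{\gamma_i}+3\delta\le s_i+\rho_i+3\delta.$$
Send the unsold big jobs home. A machine outside $X$ then has load at most $s_i+(A-1)+(1-s_i)+3\delta$. A machine in $X$ has load at most $s_i+(A-2)+2(1-s_i)+3\delta$. Both bounds are at most $A+3\delta$.

*Step 5: the ideal rule produces this schedule.* Let $a$ be the machine just given to $j$. We check that $a$ has the best score among all machines and is safe. Note that $1\le\xi_i\gamma_i\le\beta_i$.

- *The bucket is unmarked.* Then $j$ is small, and the basic score selects $a$. If $p_{ij}\le\delta$, then $p_{aj}\le\xi_a\gamma_ap_{aj}\le\xi_i\gamma_ip_{ij}\le\beta_ip_{ij}$. Otherwise $p_{aj}\le\delta<p_{ij}$.
- *The bucket is marked and $j$ is sold.* We claim that $a$ minimizes $\xi_i\gamma_ip_{ij}$ over all machines, with value at most the bucket's limit $\lambda$. For the leader this is the definition of a sale. For any other job the minimum is at most $\mu_j\le\delta<\lambda$, so all minimizers have $p_{ij}\le\delta$ and bid in the market. Thus $a$ has the best score, and it is safe by the same chain of inequalities.
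- *The job is unsold.* No score has first coordinate 0, so the home $a$ has the best score. Also $p_{aj}\le\lambda_j<\xi_i\gamma_ip_{ij}\le\beta_ip_{ij}$ for all $i$. $\square$

For $n\le n_0$ the long format already has the length claimed in Theorem 1.1(ii), so we use it there.

### 5.3 Strategyproofness

**Theorem 5.5.** *FILTER-AND-RANK is monotone, and hence strategyproof.*

*Proof.* Suppose $a$ wins $j$ and lowers $p_{aj}$. Then $a$ remains safe, and no other machine becomes safe. The rank of $a$ does not increase, because $f_{aj}$ is nondecreasing, and the other ranks do not change. So $a$ still wins. Its winning reports are bounded by $\beta_ip_{ij}$ for any $i\ne a$, so the payments of Section 2.1 are finite. $\square$

Decoding a prediction and computing ranks take polynomial time. This proves Theorem 1.1, except for its last sentence, which is proved in Appendix A.

## 6 Lower Bounds

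Fix a $C$-consistent job-wise mechanism with $b$-bit predictions. The *column* of job $j$ is $(p_{ij})_{i\in M}$. Jobs not mentioned in a construction have size zero everywhere.

### 6.1 The Tradeoff and Two Counting Bounds

*Proof of Theorem 1.2(c).* This extends the bound of Chan et al. from weighted rules to all job-wise rules. Suppose the mechanism is $c(n-1)$-robust. Choose $r>(c-1)(n-1)\ge1$ with $(r+n-1)/r>C$. Let all $m$ jobs have size $1/r$ on machine 1 and size 1 elsewhere. Any $k$ of them can be scheduled with makespan at most $k/(r+n-1)+1$.

Suppose that under the correct prediction, a machine $i\ne1$ gets $k$ jobs. Keep the prediction and set all other columns to zero. Machine $i$ keeps its $k$ jobs, so
$$k\le c(n-1)\left(\frac{k}{r+n-1}+1\right).$$
Since $c(n-1)<r+n-1$, this bounds $k$ independently of $m$. Machine 1 therefore gets all but a bounded number of jobs. As $m\to\infty$ the ratio tends to $(r+n-1)/r>C$, a contradiction. $\square$

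*Proof of Theorem 1.2(b).* We use the triangular instance of Karp et al. (1990). For a permutation $\psi$ of the machines, let job $j\le n$ have size 1 on $\psi(1),\dots,\psi(j)$ and size 2 elsewhere. Then $\mathrm{OPT}=1$, and makespan below 2 forces each $j$ onto $\psi(j)$.

The correct prediction determines $\psi$. Indeed, once $\psi(j+1),\dots,\psi(n)$ are known, so is the column of $j$, and running the mechanism on that column reveals $\psi(j)$. Hence $2^b\ge n!$. $\square$

The next argument is familiar from perfect hashing (Mehlhorn, 1982).

**Lemma 6.1.** *If $n>C$, then $m\le n^{2^b+1}$. Hence $b\ge\log\log m-\log\log n-1$.*

*Proof.* For each job, record where each of the $2^b$ predictions sends it when its column is all ones. If $m>n^{2^b+1}$, some $n$ jobs have the same record. Give these jobs all-ones columns. Then $\mathrm{OPT}=1$, but every prediction gives makespan $n$. $\square$

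### 6.2 The $n\log\log n$ Bound

Theorem 1.2(a) follows from Lemma 6.1 and the next lemma.

**Lemma 6.2.** *For large $n$, we have $b=\Omega(n\log\log n)$.*

We hide a level for each machine that controls how often the machine is eligible for a job. We then show that a prediction which balances the load reveals the levels of a constant fraction of the machines. The conditioning step is the one used in correlation rounding (Raghavendra and Tan, 2012). We write $\mathsf H$ for entropy and $\mathsf I$ for mutual information.

*Proof.* Assume $b\le n\log\log n$, since otherwise we are done. Set
$$L:=\lfloor\sqrt{\log n}/10\rfloor,\qquad Q:=2^{\sqrt{\log n}},\qquad\kappa:=\lceil n^{1/5}\rceil.$$
By giving fewer than $2L$ machines size $C+1$ for every nonzero job and ignoring them, we may assume that $2L$ divides $n$.

*The instance.* Let $\Lambda:M\to[L]$ be uniform among the maps that take each value $n/L$ times. A *draw* is a pair $(i,\Lambda(i))$, where $i$ is chosen with probability $Q^{-\Lambda(i)}/N_0$. The normalizer $N_0\le n$ does not depend on $\Lambda$. Each machine has probability at least $Q^{-L}/n=\Omega(n^{-1.1})$.

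Each job $j\le n/2$ receives a sequence $V_j$ of $\kappa$ draws, with all draws independent given $\Lambda$. It has size 1 on the machines drawn and size $C+1$ elsewhere.

Match these jobs greedily to unused machines of size 1. At least half the machines are always unused, so each job fails with probability $\exp(-\Omega(n^{0.1}))$. Thus $\mathrm{OPT}=1$ with probability $1-o(1)$.

Let $Z$ be the correct prediction. When $\mathrm{OPT}=1$, the mechanism puts each of the $n/2$ jobs on a machine it drew, with at most $C$ of them per machine.

*Conditioning.* Let $U_1,U_2,\dots$ be further draws, independent of each other and of the instance given $\Lambda$. Define
$$h_t:=\mathsf H(U_{t+1}\mid Z,U_1,\dots,U_t)\in[0,2\log n].$$
By exchangeability, $h_t$ is nonincreasing. So some $t\le\kappa\lceil\sqrt n\rceil$ satisfies $h_t-h_{t+\kappa}\le2\log n/\sqrt n$. Put
$$F:=(Z,U_1,\dots,U_t),\qquad U:=(U_{t+1},\dots,U_{t+\kappa}),\qquad r_i:=\mathbb E[Q^{-\Lambda(i)}\mid F].$$
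Given $F$, each coordinate of $U$ has the law
$$\nu(i,\ell)=\Pr[\Lambda(i)=\ell\mid F]\,Q^{-\ell}/N_0.$$
The expected relative entropy of the conditional law of $U$ with respect to $\nu^{\otimes\kappa}$ is
$$\kappa h_t-\sum_{k=0}^{\kappa-1}h_{t+k}\le\frac{2\kappa\log n}{\sqrt n}.$$
By Pinsker's and Jensen's inequalities, the expected total variation distance between these laws is $O(n^{-0.1})$. This is at most $Q^{-1/2}$ for large $n$.

Call a pair $(i,\ell)$ *low* if $Q^{-\ell}<r_i/\sqrt Q$, and *high* if $Q^{-\ell}\ge r_i\sqrt Q$. Call machine $i$ low or high if $(i,\Lambda(i))$ is.

*Few jobs go to low machines.* A sequence of $\kappa$ pairs defines a column as above. Call the sequence *bad for $j$* if, given $Z$ and this column for job $j$, the mechanism selects a machine in the sequence whose first occurrence is a low pair.

Under $\nu$, conditioned on the machine being $i$, the pair is low with probability
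$$\sum_{\ell:\,(i,\ell)\text{ low}}\Pr[\Lambda(i)=\ell\mid F]\,\frac{Q^{-\ell}}{r_i}\le Q^{-1/2}.$$
The column depends only on the machines in the sequence, and not on their levels. So a sample from $\nu^{\otimes\kappa}$ is bad for $j$ with probability at most $Q^{-1/2}$. Hence $U$ is bad for $j$ with probability at most $2Q^{-1/2}$.

The relative entropy of the law of $(\Lambda,F,V_j)$ with respect to that of $(\Lambda,F,U)$ is $\mathsf I(V_j;F\mid\Lambda)=\mathsf I(V_j;Z\mid\Lambda)$. Applying data processing to the indicator of badness gives
$$\Pr[V_j\text{ is bad for }j]\le\frac{\mathsf I(V_j;Z\mid\Lambda)+1}{\log(\sqrt Q/2)}.$$
The $V_j$ are independent given $\Lambda$, so $\sum_j\mathsf I(V_j;Z\mid\Lambda)\le\mathsf H(Z)\le b$. The expected number of jobs sent to a low machine that they drew is therefore $O((b+n)/\sqrt{\log n})=o(n)$.

*Recovering the levels.* By Markov's inequality, each machine is high with probability at most $Q^{-1/2}$. So when $\mathrm{OPT}=1$, the high machines hold $o(n)$ jobs in expectation. It follows that the expected number of machines that are neither low nor high is at least
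$$\frac{n/2-o(n)}{C}\ge \frac n{3C}.$$
For such a machine, $\Lambda(i)$ is the unique integer $\ell$ with $r_i/\sqrt Q\le Q^{-\ell}<r_i\sqrt Q$. This integer is a function of $F$. Fano's inequality, applied to each machine, gives
$$\mathsf H(\Lambda\mid F)\le n+\Big(n-\frac n{3C}\Big)\log L.$$
On the other hand, $\mathsf H(\Lambda)\ge n\log L-L\log(n+1)$, and $\mathsf H(F)\le b+2t\log n=b+o(n)$. Since $\mathsf H(\Lambda)\le\mathsf H(F)+\mathsf H(\Lambda\mid F)$, we conclude that
$$b\ge\frac n{3C}\log L-O(n)=\Omega(n\log\log n).\qquad\square$$

## 7 Closing Remarks

For job-wise mechanisms with robustness $c(n-1)$, consistency below $1+\frac1{c-1}$ is impossible with any prediction. Above this threshold, for $m\ge n$ and large $n$, the optimal prediction length is $\Theta(n\log n+\log\log m)$ when $C<2$ and $\Theta(n\log\log n+\log\log m)$ when $C>2$.

We have not determined the length in the boundary cases $C=2$ and $C=1+\frac1{c-1}$, and we have not studied approximately correct predictions. Two further questions remain. Can a strategyproof mechanism that is not job-wise use fewer bits? Can correct predictions be computed efficiently for every $C>\max\{2,1+\frac1{c-1}\}$?

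## A Computing the Predictions

We prove the last sentence of Theorem 1.1. Let $C>2+\frac1{c-1}$, fix $\rho\in(\frac1{c-1},C-2)$, and first suppose that $n$ is large.

Following Lenstra et al. (1990), let $\widehat T$ be the least power of $1+\delta$ for which the jobs can be assigned fractionally, with loads at most $\widehat T$, using only pairs with $p_{ij}\le\widehat T$. It can be found by linear programming, and $\widehat T\le(1+\delta)\mathrm{OPT}$. Rescale so that $\widehat T=1$.

Form a market with all jobs unlimited and all $s_i=1$. Set $a_{ij}=p_{ij}$ if $p_{ij}\le1$, and $a_{ij}=\infty$ otherwise. Run the auction with all rooms equal to $\rho$. Lemma 3.2(c) gives
$$\sum_i\gamma_i\le n+n/\rho+O(\delta n).$$
Since $1+1/\rho<c$, the biases $\beta=(1+\sigma)\gamma$ sum to at most $c(n-1)$.

Form buckets with the weights $\mu_j:=2\min_i\gamma_ia_{ij}$, which sum to at most $2\sum_i\gamma_i=O(n)$. Under any pattern, job $j$ is sold at size at most $\min\{1,\mu_j\}$. So each bucket has total size at most $1+\delta$. Lemmas 3.4 and 3.5, with $\omega_i=1$, give loads at most $2+\rho+2\delta$.

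Use the short format with cutoff $\tau=1$ and no marked buckets. The first case of Step 5 in Lemma 5.4, with cutoff 1 in place of $\delta$, shows that the ideal rule agrees with the market. Lemma 5.2 then gives consistency $2+\rho+O(\delta)\le C$.

It remains to check the running time. The random choices of hash function and seed succeed with constant probability, and the rounding takes polynomial time. The auction has $\mathrm{poly}(n)$ steps, but it needs the values $g_i$. By (1), loads are $O(n)$ under every pattern. So with high probability, $\mathrm{poly}(n)$ sampled patterns per step estimate every $g_i$ to within $\sigma$. Using these estimates adds $\sigma$ to the bound in Lemma 3.2(a) and $\sigma\Gamma$ to the right side of (3). Both are absorbed by the $O(\delta)$ and $O(\delta n)$ terms.

Finally, suppose $n$ is bounded by a constant. Then a $(1+\delta)$-approximate schedule can be computed in polynomial time (Horowitz and Sahni, 1976). Use it in place of $\varphi^*$, and its makespan in place of $\mathrm{OPT}$ when choosing $\widehat T$, in Lemma 5.3. This loses only a further factor of $1+\delta$, and the auction is run with estimates as above. $\square$
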